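# From Local Knowledge to Global Linear Computations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A connected network can compute any linear transformation with positive determinant through local, time-varying interactions, provided that the weights come from a designer who knows the transformation. This paper asks what is possible when that knowledge is itself distributed. The target depends on a parameter in a cube, and each node must choose bounded, open-loop weights using only the coordinates it knows. We find a critical smoothness $\sigma$ for this problem. For $s>\sigma$, a target of class $C^s$ is exactly computable if and only if its determinant is a product of positive factors, each known to one node. For $0<s<\sigma$, some $C^s$ targets with determinant one are not computable. For every connected, undirected graph and every distribution of the coordinates, $\sigma$ is the value of a minimum latency problem. When each of the $n$ nodes knows one private coordinate, $\sigma\ge (n^2-1)/2$, with equality exactly when the graph has a Hamiltonian path.

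## I. Introduction

A multi-agent protocol can be decentralized in its execution and still be centralized in its design. The agents then talk only to their neighbors, but someone has had to see the entire task in order to tell them what to say.

The local computation problem of Costello and Egerstedt [1] is of this kind. There, the node states obey
$$\dot x=W(t)x,\qquad x(0)=\xi,$$
where $W(t)$ has the sparsity pattern of a connected graph, and $x(1)=T\xi$ can be achieved for all $\xi$ exactly when $\det T>0$. The weights are found centrally from $T$. Suppose, however, that node 1 is to end up with a weighted average of the initial values, and that each coefficient is a sensor reliability known only to the node that owns the sensor. Then no node knows $T$.

This leads to two questions. *Which transformations can a network compute if every node must choose its weights from its own part of the task? Does the answer depend on the shape of the network?* For sufficiently smooth tasks, we show that the determinant is again the only obstruction: it must factor over the nodes. The shape of the network, which plays no role in the criterion of [1], decides how smooth is smooth enough. We determine this threshold exactly, leaving open only what happens at the threshold itself.

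Later work on in-network linear computation includes numerical constructions of the weights [2] and a discrete-time result for almost all transformations on graphs with a Hamiltonian cycle [3]. In both, the target is known to the designer. Closest to our question is the control communication complexity of Wong and Baillieul [4], [5], to whom the model of private choices and open-loop controls is due. They realize a finite table of scalar targets with two agents and a bilinear input-output map, and they determine the control cost. For many agents and linear dynamics, an additive compatibility condition on the targets appears in [6], and our Lemma 1 is its analogue for $\log\det T$. Generating polynomials in a parameter by Lie brackets is a standard route to approximate ensemble controllability, e.g., [7], [8]. Our impossibility proof uses the entropy method of Vitushkin and Kolmogorov [9], Maurey's sampling argument [10], and averaging in the spirit of [11]. What we add is exact realization on a continuum of tasks, together with matching smoothness bounds on every connected, undirected graph.

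Section II sets up the problem and defines the threshold. Section III states the main theorem and constructs the weights. Section IV proves that the threshold cannot be lowered, and Section V works out examples.

## II. Problem Definition

Let $G=(V,E)$ be a connected, undirected graph on $n\ge2$ nodes, with a self-loop at each node. As in [1], $\mathrm{sparse}(G)$ is the space of matrices whose entries vanish outside $E$, and $\mathbb I_{ij}$ is the matrix with a single one in position $(i,j)$.

The task is described by a parameter $\theta\in\Theta=[-1,1]^m$. Node $i$ knows the coordinates with indices in $K_i\subseteq\{1,\dots,m\}$. These sets may overlap or be empty, but every coordinate is known to some node. A function of $\theta$ is *$i$-local* if it depends only on the coordinates known to node $i$.

A *design* is a bounded map $W:[0,1]\times\Theta\to\mathrm{sparse}(G)$, measurable in $t$, whose $i$th row is $i$-local at all times. No regularity in $\theta$ is required. The design is agreed on in advance, and each node selects its own row once it learns its coordinates.

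**Problem 1 [Computation from Local Knowledge].** *Given $T:\Theta\to\mathbb R^{n\times n}$, find a design such that the solution of*
$$\dot{\mathbf X}(t,\theta)=W(t,\theta)\mathbf X(t,\theta),\qquad \mathbf X(0,\theta)=I,$$
*satisfies $\mathbf X(1,\theta)=T(\theta)$ for every $\theta\in\Theta$.*

If such a design exists, we call $T$ *computable*. Products of computable targets are computable, since designs can be sped up and run in succession.

The threshold is defined by a routing problem. Two couriers start at a common node $v_0$. At each step $j=1,2,\dots$, one of them moves to an adjacent node $v_j$. Coordinate $k$ is collected at time $\tau_k=\min\{j: k\in K_{v_j}\}$. Let
$$\sigma=\min\sum_{k:\ \tau_k>0}\Big(\tau_k+\frac12\Big),\tag{1}$$
where the minimum is over all starting nodes and all schedules that collect every coordinate. This is a variant of the minimum latency problem [12]. Note that $\sigma=0$ exactly when some node knows all of $\theta$.

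Throughout, $C^s$ denotes the usual Hölder space on $\Theta$, and $\|\cdot\|_\infty$ is the supremum of the operator norm.

## III. On the Existence of Designs

We begin with the obstruction. Call $\det T$ *separable* if
$$\det T=\exp(\phi_1+\dots+\phi_n)$$
for some real functions $\phi_i$, where $\phi_i$ is $i$-local.

**Lemma 1.** *If $T$ is computable, then $\det T$ is separable. If $T\in C^s$ and $\det T$ is separable, then the $\phi_i$ can be chosen in $C^s$.*

*Proof.* The first claim is Liouville's formula, with $\phi_i=\int_0^1w_{ii}\,dt$.

For the second, let $\phi=\log\det T\in C^s$, and let $\Pi_i$ be the operator that sets the coordinates outside $K_i$ to zero. These operators commute and preserve $C^s$, and $1-\Pi_i$ annihilates $i$-local functions. Hence $\prod_i(1-\Pi_i)\phi=0$, and telescoping gives
$$\phi=\sum_i\Pi_i\prod_{j<i}(1-\Pi_j)\phi .$$
The $i$th term is $i$-local and in $C^s$. ∎

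This already settles the example from the introduction.

**Corollary 1.** *Let $K_i=\{i\}$ and $c_i=2+\theta_i$. No design gives node 1 the value $\sum_i c_i\xi_i/\sum_i c_i$ while returning the other nodes to their initial values.*

Indeed, the determinant is $c_1/\sum_ic_i$, and its logarithm has nonzero mixed derivatives. Our main result says precisely how much smoothness rules out all other obstructions.

> **Theorem 1.** *Let $G$ and the sets $K_i$ be as in Section II, and let $\sigma$ be given by (1).*
>
> *(a) If $s>\sigma$, then a target $T\in C^s$ is computable if and only if $\det T$ is separable. In that case, the weights can be chosen continuous in $(t,\theta)$.*
>
> *(b) If $0<s<\sigma$, then the functions $f\in C^s$ for which $I+f\,\mathbb I_{12}$ is computable form a meagre subset of $C^s$. In particular, some $C^s$ targets with determinant one are not computable.*

The rest of this section proves (a). The first step turns a courier schedule into Lie brackets. By an *edge matrix* we mean $\mathbb I_{ij}$ with $(i,j)\in E$ and $i\ne j$.

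**Lemma 2.** *The traceless matrices have a basis $\mathcal B$ in which every element has the form $A_\ell$, where*
$$A_0=B_0,\qquad A_j=[A_{j-1},B_j],$$
*and the $B_j$ are edge matrices with the following property. Let $v_j$ be the nonzero row of $B_j$, and let $\mu_j$ count the coordinates known to $v_j$ but to none of $v_0,\dots,v_{j-1}$. Then*
$$\sum_{j=0}^\ell\mu_j=m,\qquad \sum_{j=1}^{\ell}\mu_j\Big(j+\frac12\Big)=\sigma.\tag{2}$$

*Proof.* Take an optimal schedule. Moves along self-loops can be deleted, so assume there are none. Call the couriers left and right, and append one extra move to the right courier's route, so that it always has a next position different from its current one.

At step 0, and whenever the right courier arrives at $v_j$, put $B_j=\mathbb I_{v_jc}$, where $c$ is its next position. When the left courier moves from $a$ to $v_j$, put $B_j=\mathbb I_{v_ja}$. Then (2) holds.

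After step $j$, let $a$ be the position of the left courier and $c$ the next position of the right courier. We claim that $A_j$ is a nonzero multiple of $\mathbb I_{ac}$ if $a\ne c$, and of some $H=\mathbb I_{aa}-\mathbb I_{kk}$ with $k\neq a$ if $a=c$. This follows by induction, since for $a'\ne a$ and $c'\ne c$,
$$[\mathbb I_{a'a},\mathbb I_{ac}]=\mathbb I_{a'c}-\delta_{a'c}\mathbb I_{aa},\qquad [\mathbb I_{ac},\mathbb I_{cc'}]=\mathbb I_{ac'}-\delta_{ac'}\mathbb I_{cc}$$
in the first case, and
$$[\mathbb I_{a'a},H]=(1+\delta_{a'k})\mathbb I_{a'a},\qquad [H,\mathbb I_{ac'}]=(1+\delta_{c'k})\mathbb I_{ac'}$$
in the second. So the last bracket is nonzero.

Bracketing with further edge matrices preserves (2), because no new coordinates appear. Since $G$ is connected, the edge matrices generate the Lie algebra $\mathfrak{sl}_n(\mathbb R)$. The brackets obtained in this way therefore span a nonzero ideal of it. As $\mathfrak{sl}_n(\mathbb R)$ is simple, they contain a basis. ∎

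Next, we split a polynomial into products that are uniformly small. *Degree* always means the largest degree in a single variable.

**Lemma 3.** *For $N\ge1$, let $\lambda=C_m\log(2N)\geq 1$, where $C_m$ is a large constant depending only on $m$. Let $f(\theta',\theta'')$ be a polynomial in at most $m$ variables, with degree at most $N$ and $\|f\|_\infty\le1$. If $\theta''$ has $\mu$ coordinates and $M=(N+1)^\mu$, then*
$$f=\frac{\lambda}{\sqrt M}\sum_{k=1}^Mf_k(\theta')g_k(\theta''),$$
*where all $f_k,g_k$ are polynomials of degree at most $N$ and supremum norm at most one.*

*Proof.* The case $\mu=0$ is trivial. Otherwise, let $\psi(\theta'')\in\mathbb R^M$ list the tensor products of Chebyshev polynomials, normalized to be orthonormal for the product arcsine probability measure. Then $|\psi|\le 2^{\mu/2}\sqrt M$. Also, $f=\langle y(\theta'),\psi(\theta'')\rangle$ with $|y|\le1$, by Parseval's identity.

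For a uniformly random orthogonal matrix $Q$ and a unit vector $e$, the spherical cap estimate [13] gives
$$\Pr\big(|(Qe)_k|>x/\sqrt M\big)\le2e^{-x^2/2}.$$
By Markov's inequality $\|\partial_i p\|_\infty\le N^2\|p\|_\infty$, the supremum of $|p|$, for $p$ of degree at most $N$, is at most twice its maximum on a fixed grid of $O(N^{2m})$ points. A union bound with $x=O(\sqrt{\log 2N})$ therefore yields a $Q$ such that, for all $k$,
$$\|(Qy)_k\|_\infty\le 2x/\sqrt M,\qquad \|(Q\psi)_k\|_\infty\le2^{1+\mu/2}x.$$
Now write $f=\langle Qy,Q\psi\rangle$ and normalize. ∎

To keep track of errors, fix $r$ with $\sigma<r<s$. For a matrix function $F$ on $\Theta$ and $N\ge1$, set
$$\|F\|_{(N)}=\inf\Big\{\sum_k\Big(1+\frac{\deg F_k}{N}\Big)^r\|F_k\|_\infty\ :\ F=\sum_kF_k,\ F_k\text{ polynomial}\Big\}.$$
These norms are submultiplicative, and they all define the same Banach algebra $\mathcal A$. Write $\|F\|_{\mathcal A}=\|F\|_{(1)}$. Then
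$$\|F\|_\infty\le\|F\|_{\mathcal A}\le N^r\|F\|_{(N)},\qquad \|F\|_{(N)}\le2^r\|F\|_\infty\ \text{ if }\deg F\le N.\tag{3}$$
In each of these norms,
$$\prod_k(I+a_k)=I+\sum_ka_k+O(S^2)\quad\text{if }\sum_k\|a_k\|=O(S),\ S\le 1.\tag{4}$$
Implied constants in the next two lemmas depend only on $G$, the $K_i$, and $r$.

A *pulse* is a matrix $I+g\,\mathbb I_{ij}=\exp(g\,\mathbb I_{ij})$, where $\mathbb I_{ij}$ is an edge matrix and $g$ is an $i$-local polynomial. Its *cost* is $\|g\|_\infty$. A *program* is a finite product of pulses, and its cost is the sum of their costs. A program has determinant one, and its inverse is a program of the same cost.

**Lemma 4.** *There are $\varepsilon,z_0\in(0,1)$ with the following property. Let $A\in\mathcal B$ and $N\ge1$, and let $f$ be a polynomial of degree at most $N$ with $z=(N+1)^r\|f\|_\infty\le z_0$. Then some program $U$ of cost $O((z/N)^\varepsilon)$ satisfies*
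$$\|U-I-fA\|_{\mathcal A}=O(z^{1+\varepsilon}).$$

*Proof.* Write $A=A_\ell$ as in Lemma 2, and put $M_j=(N+1)^{\mu_j}$. Let $h>0$ be such that $\lambda^\ell h$ is below a small constant, and define
$$h_\ell=h,\quad h_{j-1}=\frac{h_j}{M_j},\qquad \eta_0=h_0,\quad \eta_j=\frac{\eta_{j-1}h_{j-1}\sqrt{M_j}}{\lambda}.$$
Note that $\eta_j\le h_j\le1$.

We claim the following. If $p$ is a polynomial in the coordinates known to $v_0,\dots,v_j$, with degree at most $N$ and $\|p\|_\infty\le1$, then there is a program of cost $O(h_j)$ with
$$U_j(p)=I+\eta_j\big(pA_j+O(\lambda^jh_j)\big)\quad\text{in }\|\cdot\|_{(N)}.\tag{5}$$

For $j=0$, take the pulse $I+h_0pB_0$. For $j\ge1$, apply Lemma 3 to $p$, with $\theta''$ the $\mu_j$ new coordinates. This gives polynomials $p_k$ and $g_k$, where $g_k$ is $v_j$-local. Write $U_{j-1}(p_k)=I+a_k$ and $b_k=h_{j-1}g_kB_j$, and set
$$U_j(p)=\prod_{k=1}^{M_j}(I+a_k)(I+b_k)(I+a_k)^{-1}(I+b_k)^{-1}.$$
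This program costs $O(M_jh_{j-1})=O(h_j)$. Its $k$th factor equals
$$I+[a_k,b_k](I+a_k)^{-1}(I+b_k)^{-1}=I+\eta_{j-1}h_{j-1}\big(p_kg_kA_j+O(\lambda^{j-1}h_{j-1})\big).$$
Apply (4) with $S=M_j\eta_{j-1}h_{j-1}$. The main terms sum to $\eta_jpA_j$. Since $S=\lambda\sqrt{M_j}\,\eta_j$ and $S=\eta_{j-1}h_j\le h_{j-1}$, the error is
$$O(S\lambda^{j-1}h_{j-1}+S^2)=O(\lambda^j\sqrt{M_j}\,h_{j-1}\eta_j)=O(\lambda^jh_j\eta_j).$$
This proves (5).

Unwinding the recursion and using (2), we find
$$\eta_\ell=h^{\ell+1}\lambda^{-\ell}\prod_{j=1}^\ell M_j^{-(j+1/2)}=h^{\ell+1}\lambda^{-\ell}(N+1)^{-\sigma}.$$
We may assume $f\ne0$. Choose $h$ so that $\eta_\ell=\|f\|_\infty$, that is,
$$h^{\ell+1}=z\lambda^\ell(N+1)^{\sigma-r}.$$
Because $r>\sigma$, we have $\lambda^\ell h=O((z/N)^\varepsilon)$ for a small $\varepsilon>0$. This $h$ is therefore admissible once $z_0$ is small. Take $U=U_\ell(f/\|f\|_\infty)$. By (3) and (5), its error in $\mathcal A$ is $O(N^r\|f\|_\infty\lambda^\ell h)=O(z^{1+\varepsilon})$. ∎

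Successive corrections now remove the error altogether.

**Lemma 5.** *If $T\in\mathcal A$ has determinant one and $\|T-I\|_{\mathcal A}$ is small enough, then $T$ is computed by a continuous design that vanishes at $t=0$ and $t=1$.*

*Proof.* Let $z=\|T-I\|_{\mathcal A}>0$. The power series $F=\log T$ is traceless and equals $T-I+O(z^2)$. Take a nearly optimal polynomial expansion of $F$, group its terms by dyadic degree, and project them onto the traceless matrices. This gives
$$F=\sum_{k\ge0}\sum_{A\in\mathcal B}f_{k,A}A,\qquad \deg f_{k,A}\le2^k,\qquad\sum_{k,A}(2^k+1)^r\|f_{k,A}\|_\infty=O(z).$$
Keep finitely many terms, so that the rest has norm at most $z^2$, and multiply the corresponding programs from Lemma 4. The product $U_1$ costs $O(z^\varepsilon\sum_k2^{-k\varepsilon})=O(z^\varepsilon)$. By (4), $\|U_1-T\|_{\mathcal A}=O(z^{1+\varepsilon})$.

For small $z$, the new target $TU_1^{-1}$ is thus within $z/2$ of $I$, and it still has determinant one. Repeating the argument gives programs $U_1,U_2,\dots$ of finite total cost, with $U_k\cdots U_1\to T$ uniformly.

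List all their pulses $I+g_k\mathbb I_{i_kj_k}$ in order of application. Since $\sum_k\|g_k\|_\infty<\infty$, there are $d_k>0$ with $\sum_k d_k=1$ and $\|g_k\|_\infty/d_k\to0$. On consecutive intervals of lengths $d_k$, let
$$W=\chi_k(t)\,g_k(\theta)\,\mathbb I_{i_kj_k},$$
where $\chi_k$ is a triangular bump with integral one. Each interval executes its pulse exactly, and $W\to0$ uniformly as $t\to1$. With $W(1,\cdot)=0$, this is a continuous design, and $\mathbf X(1,\cdot)=T$. ∎

*Proof of Theorem 1(a).* Necessity is Lemma 1. For sufficiency, choose $\phi_i\in C^s$ as in that lemma. The matrix $D=\mathrm{diag}(e^{\phi_i})$ is computed by $W=\chi(t)\,\mathrm{diag}(\phi_i)$, with $\chi$ a bump of integral one. Replacing $T$ by $D^{-1}T$, we may assume $\det T=1$.

By Jackson's theorem [14], every $F\in C^s$ has polynomial approximants $Q_k$ of degree at most $2^k$ with $\|F-Q_k\|_\infty\le C2^{-ks}\|F\|_{C^s}$. Writing $F=Q_k+\sum_{j\ge k}(Q_{j+1}-Q_j)$ gives, for every $k$,
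$$\|F\|_{\mathcal A}\le C'\big(2^{kr}\|F\|_\infty+2^{-k(s-r)}\|F\|_{C^s}\big).\tag{6}$$

The path $T_\rho(\theta)=T(\rho\theta)$, $0\le\rho\le1$, is bounded in $C^s$ and continuous in the supremum norm. By (6), it is continuous in $\mathcal A$, and the same holds for $T_\rho^{-1}$. Precede it by a path of constant matrices from $I$ to $T(0)$ in the connected group $\mathrm{SL}_n(\mathbb R)$. A fine subdivision of the combined path writes $T$ as a finite product of targets to which Lemma 5 applies. Running their designs in succession completes the proof. ∎

## IV. On the Sharpness of the Threshold

To prove (b), we must rule out every bounded design, however rapidly it oscillates. We do so by showing that, on a grid of $N^m$ parameter values, the outcome of a design can be described to accuracy about $N^{-\sigma}$ with $o(N^m)$ bits. Assume from now on that $\sigma>0$.

We first restate (1). A *walk* $\gamma$ is a nonempty sequence of $|\gamma|$ nodes in which consecutive nodes are adjacent or equal. Let $u(\gamma)$ be the number of coordinates known to no node of $\gamma$, and call $\gamma$ *complete* if $u(\gamma)=0$. Since $\sigma>0$, no single node is complete. Define
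$$\kappa(\gamma)=\min\Big(\frac12u(\gamma_0)+\sum_{j=0}^{|\gamma|-1}u(\gamma_j)\Big),\qquad \pi(\gamma)=\kappa(\gamma)-\frac12u(\gamma).$$
The minimum is over chains $\gamma_0\subset\gamma_1\subset\dots\subset\gamma$ that grow $\gamma$ from a single node by adding one node at a time, at either end.

Such a chain is a courier schedule, with one courier at each end. For a complete walk, $\sum_ju(\gamma_j)=\sum_k\tau_k$, and $u(\gamma_0)$ counts the $k$ with $\tau_k>0$. Together with $u(\gamma_j)\ge u(\gamma)$, this gives
$$\pi(\gamma)\ge\sigma\ \text{ if $\gamma$ is complete},\qquad \pi(\gamma)\ge|\gamma|\,u(\gamma)\ \text{ always}.\tag{7}$$
For a single node, $\pi(v)=u(v)$.

A *splitting* of $\gamma$ cuts it into contiguous pieces: one marked single node $v$, in any position, and incomplete walks $\alpha_1,\dots,\alpha_k$, with $k\ge0$. Its *weight* is $\sum_i\pi(\alpha_i)$. Let $e(\gamma)$ be the least weight of a splitting. By (7), $e(\gamma)\ge|\gamma|-1$.

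**Lemma 6.** *If a splitting of $\gamma$ has weight $e$, and $\omega$ is the least value of $u$ on its pieces, then*
$$e+\frac{\omega+u(\gamma)}2\ge\pi(\gamma).$$

*Proof.* We must show that $\kappa(\gamma)-u(\gamma)\le e+\omega/2$. By (7), $\omega|\alpha_i|\le\pi(\alpha_i)$ for all $i$.

If $\omega=u(v)$, grow $\gamma$ from $v$. The chain has $\sum_i|\alpha_i|$ members other than $\gamma$, each with $u\le\omega$. Hence
$$\kappa(\gamma)-u(\gamma)\le\frac\omega2+\omega\sum_i|\alpha_i|\le e+\frac\omega2.$$

Otherwise, say $\omega=u(\alpha_1)$. Grow $\alpha_1$ optimally and then continue to $\gamma$. There are $\sum_{i>1}|\alpha_i|$ members strictly between $\alpha_1$ and $\gamma$, each with $u\le\omega$. Since $\kappa(\alpha_1)=\pi(\alpha_1)+\omega/2$,
$$\kappa(\gamma)-u(\gamma)\le\kappa(\alpha_1)+\omega\sum_{i>1}|\alpha_i|\le e+\frac\omega2.\qquad∎$$

Now let $N$ be large, and let $\Gamma$ be the set of centers of the $N^m$ congruent subcubes of $\Theta$. Put $\nu=\lfloor N/\log^2N\rfloor$. For $0\le a\le m$, let $\mathcal P_a$ be the partition of $[0,1)$ into $\nu^a$ equal half-open cells. These partitions are nested.

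Fix a bound $R$ on the designs. We write $x\lesssim y$ if $x\le C(\log N)^Cy$, where $C$ depends only on $G$, the $K_i$, and $R$. In the next two lemmas, $\theta$ ranges over $\Gamma$.

**Lemma 7.** *Let $q(t,\theta)$ be a bounded matrix function, measurable in $t$, and let $0\le c\le a\le m$. There are times $t_J\in J$, for $J\in\mathcal P_a$, that do not depend on $\theta$ and have the following property. If $q^*(t,\theta)=q(t_J,\theta)$ for $t\in J$, then*
$$\Big\|\int_{t_0}^{t}(q-q^*)\Big\|\lesssim\nu^{-(a+c)/2}\|q\|_\infty$$
*for every cell $[t_0,t_1)$ of $\mathcal P_c$, every $t\in[t_0,t_1]$, and every $\theta\in\Gamma$.*

*Proof.* Choose the $t_J$ independently and uniformly. If $t$ is an endpoint of $\mathcal P_a$, each entry of the integral is a sum of at most $\nu^{a-c}$ independent, centered variables bounded by $2\nu^{-a}\|q\|_\infty$. By Hoeffding's inequality, its absolute value exceeds $2x\nu^{-(a+c)/2}\|q\|_\infty$ with probability at most $2e^{-x^2/2}$. There are $O(N^{2m})$ such sums, so some $x=O(\sqrt{\log N})$ works for all of them. For other $t$, the last partial cell adds at most $2\nu^{-a}\|q\|_\infty$. ∎

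**Lemma 8.** *The restrictions to $\Gamma$ of the targets computed by designs with $\|W\|_\infty\le R$ can be covered by $\exp(O(N^m/\log N))$ sets, each of diameter $\lesssim N^{-\sigma}$ in the supremum norm.*

*Proof.* We replace $W$ by a step function $\overline W$ that has almost the same outcome and a short description. It need not itself be a design.

*Step 1: Construction.* Write $W=\sum_vW_v$, where $W_v=\mathbb I_{vv}W$, and let $L=\lceil\sigma\rceil$. For walks with $|\gamma|\le L$, we define matrix functions $b_\gamma$ and $p_\gamma$ of $(t,\theta)$ by induction on $|\gamma|$.

For a single node, let $b_v$ be the time average of $W_v$ on each cell of $\mathcal P_{u(v)}$, and let $p_v=\int_0^t(W_v-b_v)$.

For $|\gamma|\ge2$, the *terms* of $\gamma$ are the following products, each with an assigned *level* $a$:

- $W_vp_\alpha$, if $\gamma=v\alpha$ and $\alpha$ is incomplete, with $a=\min(u(v),u(\alpha))$;
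- $-p_\alpha b_\beta$, for each factorization $\gamma=\alpha\beta$ with $\alpha$ incomplete, with $a=u(\alpha)$.

In both cases, $a\ge\max(1,u(\gamma))$. Sample each term as in Lemma 7, using its level $a$ and $c=u(\gamma)$. Let $q_\gamma$ be the sum of the terms and $q_\gamma^*$ the sum of their sampled versions. If $\gamma$ is incomplete, let $c_\gamma$ be the time average of $q_\gamma-q_\gamma^*$ on each cell of $\mathcal P_{u(\gamma)}$. If $\gamma$ is complete, let $c_\gamma=0$. Set
$$b_\gamma=q_\gamma^*+c_\gamma,\qquad p_\gamma=\int_0^t(q_\gamma-b_\gamma).$$

Three facts follow by induction.

1. The functions $b_\gamma,c_\gamma,p_\gamma$ depend only on the $m-u(\gamma)$ coordinates known along $\gamma$. Moreover, $b_\gamma$ is constant in time on each cell of $\mathcal P_m$.
2. If $\gamma$ is incomplete, then $p_\gamma$ vanishes at all endpoints of $\mathcal P_{u(\gamma)}$, including $t=1$.
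3. The nonzero entries of $b_\gamma$ and $p_\gamma$ lie in the row of the first node of $\gamma$, and in columns adjacent or equal to its last node. Hence $W_vp_\alpha=0$ unless $v\alpha$ is a walk, and $p_\alpha b_\beta=0$ unless $\alpha\beta$ is a walk.

*Step 2: Size.* We claim that
$$\|b_\gamma\|_\infty\lesssim\nu^{-e(\gamma)},\qquad \|p_\gamma\|_\infty\lesssim\nu^{-\pi(\gamma)}.\tag{8}$$
For a single node, $\|b_v\|_\infty\le R$ and $\|p_v\|_\infty\le2R\nu^{-u(v)}$, as required.

For a longer walk, associate a splitting of $\gamma$ with each term. For $W_vp_\alpha$, use the pieces $v$ and $\alpha$. For $-p_\alpha b_\beta$, use $\alpha$ together with a least-weight splitting of $\beta$. By induction, the term is $\lesssim\nu^{-e}$, where $e\ge e(\gamma)$ is the weight of its splitting. This proves the bound on $b_\gamma$.

The level $a$ of a term is the value of $u$ on one of its pieces, so $a\ge\omega$. By Lemmas 7 and 6, its sampling error, integrated from the start of a cell of $\mathcal P_{u(\gamma)}$ to any point of that cell, is
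$$\lesssim\nu^{-e-(a+u(\gamma))/2}\le\nu^{-\pi(\gamma)}.$$
Summing over the terms and subtracting $c_\gamma$ changes this bound only by a constant factor. Since $p_\gamma$ vanishes at the start of each such cell, (8) follows.

*Step 3: Comparison.* Let $P=I+\sum_\gamma p_\gamma$ and $\overline W=\sum_\gamma b_\gamma$. Then
$$\dot P=W-\overline W+\sum_{|\gamma|\ge2}q_\gamma,$$
$$WP-P\overline W=W-\overline W+\sum_{v,\alpha}W_vp_\alpha-\sum_{\alpha,\beta}p_\alpha b_\beta.$$
By Fact 3, the difference $\mathcal E=WP-P\overline W-\dot P$ consists of products in which either $\alpha$ is complete, or $\alpha$ is incomplete and the total length exceeds $L$. By (7), (8), and $e(\beta)\ge|\beta|-1$, these are $\lesssim\nu^{-\sigma}$ and $\lesssim\nu^{-L}$, respectively. Thus $\|\mathcal E\|_\infty\lesssim N^{-\sigma}$. Likewise, Fact 2 gives $\|P(1,\cdot)-I\|_\infty\lesssim N^{-\sigma}$.

Let $\dot{\mathbf Y}=\overline W\mathbf Y$ with $\mathbf Y(0)=I$. We have $\|b_v\|_\infty\le R$, and $\|b_\gamma\|_\infty\lesssim\nu^{-1}$ for $|\gamma|\ge2$. So $\overline W$ and $\mathbf Y$ are bounded independently of $N$. The product $P\mathbf Y$ starts at $I$ and satisfies
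$$\frac{d}{dt}(P\mathbf Y)=W(P\mathbf Y)-\mathcal E\mathbf Y.$$
Grönwall's inequality now gives
$$\|\mathbf X(1,\cdot)-\mathbf Y(1,\cdot)\|_\infty\lesssim N^{-\sigma}.\tag{9}$$

*Step 4: Counting.* Record the following data:

- for each sampling time, the cell of $\mathcal P_m$ that contains it;
- the values of $b_v$ on the cells of $\mathcal P_{u(v)}$, and of $c_\gamma$ on the cells of $\mathcal P_{u(\gamma)}$ for incomplete $\gamma$;
- for each term, the values at its sampling times of $p_\alpha$ and, if present, of $W_v$.

The factors $b_\beta(t_J,\theta)$ need not be recorded, because they are determined recursively. Hence the data determine $\overline W$.

There are $O(\nu^m)$ sampling times, so the first item has $\exp(O(\nu^m\log N))$ possible values. The other two items consist of boundedly many tables. For some $a\ge1$, each table has $\nu^a$ time entries and depends on at most $m-a$ coordinates. In total, they contain $O(\nu N^{m-1})$ real numbers, each of size $\lesssim1$.

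Put two designs in the same class if their first items agree and their tables agree after rounding to multiples of $N^{-\sigma-1}$. The number of classes is at most
$$\exp\big(O(\nu N^{m-1}\log N)\big)=\exp\big(O(N^m/\log N)\big).$$
With the first item fixed, each entry of $\overline W(t,\theta)$ is a polynomial of bounded degree, with bounded coefficients, in boundedly many table entries. Within a class, $\overline W$ therefore varies by $\lesssim N^{-\sigma-1}$, and so does $\mathbf Y(1,\cdot)$. Together with (9), this proves the lemma. ∎

*Proof of Theorem 1(b).* Let $\mathcal F_R$ be the set of $f\in C^s$ for which $I+f\,\mathbb I_{12}$ is computed by a design bounded by $R$. Suppose that its closure contains a ball of $C^s$ centered at $f_0$.

Fix a smooth function $\varphi$, supported in $(-1,1)^m$, with $\varphi(0)=1$. For a small $c>0$ independent of $N$, all $2^{N^m}$ functions
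$$f_0(\theta)+cN^{-s}\sum_{y\in\Gamma}\pm\,\varphi\big(N(\theta-y)\big)$$
lie in this ball. Approximating them gives $2^{N^m}$ members of $\mathcal F_R$, any two of which differ by at least $cN^{-s}$ somewhere on $\Gamma$. Since $s<\sigma$, this contradicts Lemma 8 for large $N$.

Thus each $\mathcal F_R$ is nowhere dense, and $\bigcup_{R\in\mathbb N}\mathcal F_R$ is meagre. By Baire's theorem, its complement is dense in $C^s$. ∎

## V. Examples

We consider two kinds of examples. In the first, the targets are smooth and only the determinant matters. In the second, the graph takes over.

### A. Letting Each Node Choose Its Own Output

Suppose that each node privately chooses which linear combination it wants. Let $H$ be a directed graph on $V$ without self-loops, unrelated to $G$, and let
$$T(\theta)=I+\frac1n\sum_{(i,j)\in H}\theta_{ij}\mathbb I_{ij},$$
where only node $i$ knows $\theta_{ij}$. Every $T(\theta)$ has positive determinant, so a central designer could serve every request.

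**Corollary 2.** *This target is computable if and only if $H$ has no directed cycle.*

*Proof.* If $H$ is acyclic, then $\det T=1$ and Theorem 1(a) applies. Otherwise, take a simple directed cycle of length $k\ge2$ and set all other parameters to zero. Then $\det T=1\pm n^{-k}\prod\theta_{ij}$, where the $k$ variables belong to different nodes. Its logarithm vanishes on the coordinate axes but not identically, so it is not a sum of functions of one variable. ∎

One spare node removes the obstruction. Attach to $G$ an extra node that knows nothing and whose final value is of no interest. For every smooth, invertible $T(\theta)$, the target $\mathrm{diag}(T,1/\det T)$ is then computable.

The densified consensus of [1] needs no spare node. If the $i$th row of a dense Laplacian $L_d(\theta)$ is smooth and $i$-local, then $\det e^{-L_d}=e^{-\operatorname{tr}L_d}$ is separable. Any connected network can therefore reproduce the time-one map of the dense one, even though each node knows only its own gains.

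### B. The Role of the Graph

Suppose first that two nodes at distance $d\ge1$ know disjoint groups of $m_1$ and $m_2$ coordinates, and that the other nodes know nothing. One group cannot be collected before step $d$, and it is optimal to start at the larger group. Hence
$$\sigma=\min(m_1,m_2)\Big(d+\frac12\Big).$$
With one coordinate at each end, every additional hop costs exactly one derivative.

Suppose next that every node has one private coordinate.

**Corollary 3.** *If $K_i=\{i\}$ for all $i$, then $\sigma\ge(n^2-1)/2$, with equality if and only if $G$ has a Hamiltonian path. In particular, computing the critical smoothness is NP-hard.*

*Proof.* The $n-1$ positive collection times are distinct, so
$$\sigma\ge\sum_{j=1}^{n-1}\Big(j+\frac12\Big)=\frac{n^2-1}2.$$
Equality holds exactly when some schedule reaches a new node in each of its first $n-1$ moves. The two routes of such a schedule form a Hamiltonian path, and conversely one courier can follow any Hamiltonian path. ∎

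In this setting, a path has the same threshold as the complete graph. On four nodes, the path has $\sigma=15/2$, while the star has optimal collection times $1,2,4$ and $\sigma=17/2$. The path therefore computes every $C^8$ target with separable determinant. The star does not, despite its smaller diameter.

## VI. Conclusions

We have studied global linear computations on connected, undirected networks in which each node chooses bounded, open-loop weights from partial knowledge of the task. For targets smoother than $\sigma$, exact computation is possible if and only if the determinant factors into positive, locally known functions. Below $\sigma$, this condition is not sufficient. The number $\sigma$ is the least total latency (1) with which two couriers can collect the task from the network. The case $s=\sigma$ remains open, as does the threshold for weights that are only required to have finite energy.
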